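# Variance versus Graphical Distance: A Square-Root Law for Typical Pairs in Bounded-Degree Graphs Dense in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract—** Vector variables attached to the nodes of a graph are to be estimated from noisy differences measured along its edges. Barooah and Hespanha showed that if the graph is dense in the plane, the error variance of the best linear unbiased estimate is at most logarithmic in the Euclidean distance to the reference node. They left open how it depends on the graphical distance $d_G$. We study this question for bounded-degree graphs that satisfy their density condition, with noise covariances bounded above and below.

The logarithmic law does not carry over. For a badly placed reference, the variance can be proportional to $d_G$ at every node. For typical pairs of nodes in a large square it is always $\mathcal O(\sqrt{d_G}\log d_G)$, and we construct a graph in which it is $\Omega(\sqrt{d_G}/\log d_G)$. If the $N$ nodes of a square are on average at most $D$ hops apart, with $D\ge\log N(\log\log N)^2$, then the largest possible average variance is $\Theta(\min\{\sqrt D,\log N\})$.

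The upper bounds follow from a resistance inequality that holds in every connected graph containing a square grid.

## I. INTRODUCTION

Let $G=(\mathbf V,\mathbf E)$ be a connected graph with an unknown $x_u\in\mathbb R^k$ at each node. Each edge supplies a measurement

$$\zeta_{uv}=x_v-x_u+\epsilon_{uv},\qquad (u,v)\in\mathbf E. \tag{1}$$

The errors are uncorrelated and have zero mean. Their covariances lie between $\sigma_{min}^2I_k$ and $\sigma_{max}^2I_k$, with $\sigma_{min}>0$. A reference node $o$ has $x_o=0$, and $\Sigma_{u,o}$ denotes the error covariance of the linear Unbiased Minimum Variance (UMV) estimate of $x_u$.

Barooah and Hespanha [3] bounded $\Sigma_{u,o}$ by means of a *drawing* $f:\mathbf V\to\mathbb R^d$. A drawing is *civilized* if the nodes are uniformly separated and the edge lengths are bounded. Let $\gamma$ be the supremum of the diameters of open balls that contain no node, and $\rho$ the infimum of the distances between distinct non-adjacent nodes. We call $G$ *dense* if it has a drawing with $2\gamma<\rho$, which is the hypothesis of the upper bounds in [3]. For $d=1,2,3$ respectively, the variance in a dense graph is at most linear, logarithmic, or bounded in $\|f(u)-f(o)\|$. Civilized graphs obey the reverse inequalities.

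The concluding section of [3] poses the problem of replacing this Euclidean distance by the *graphical distance* $d_G(u,o)$, the number of hops from $u$ to $o$. Five of the six bounds survive the replacement for elementary reasons (Section II). The exception is the upper bound in the plane. A dense graph may have arbitrarily long edges, and these can shorten paths enormously while adding almost no information.

We determine how far this effect can go. With a badly placed reference, a dense graph is no better than a tree. However, most references cannot be badly placed at once, and for typical pairs the extremal exponent of $d_G$ is $1/2$. Here *typical* means all but a prescribed small fraction of the pairs drawn in a large square. Table I collects the results.

**TABLE I.** Order of $\Sigma_{u,o}$ in terms of $d_G=d_G(u,o)$, for bounded degree.

| | Civilized in $\mathbb R^d$ | Dense in $\mathbb R^d$, every pair | Dense in $\mathbb R^d$, typical pair |
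|---|---|---|---|
| $d=1$ | $\Omega(d_G)$ | $\mathcal O(d_G)$ | $\mathcal O(d_G)$ |
| $d=2$ | $\Omega(\log d_G)$ | $\mathcal O(d_G)$, attained (Theorem 3) | $\mathcal O(\sqrt{d_G}\log d_G)$, attained within a factor $\log^2d_G$ (Theorems 2 and 3) |
| $d=3$ | $\Omega(1)$ | $\mathcal O(1)$ | $\mathcal O(1)$ |

### A. Relevance to Sensor Networks

*Time synchronization:* Suppose that a planar field of $N$ sensors is supplemented by long links, such as cables or directional radios. Without these links the average variance is of order $\log N$. By Theorem 2, any bounded-degree design that lowers the average hop count to $o(\log^2N)$ also lowers the average variance to $o(\log N)$. By Theorem 3, a hop count of order $\log^2N$ can be reached with no change in the order of the variance.

*Choice of reference:* Hop counts are available without knowledge of node positions. For a prescribed reference they certify only a variance linear in $d_G$. For a randomly chosen reference they certify roughly $\sqrt{d_G}$ at most nodes.

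### B. Related Work

The closest work is [3] and its journal versions [4], [5], whose scaling laws are expressed through distance in a drawing. Finer resistance estimates exist for toroidal grids [14] and random geometric graphs [15]. For a general graph containing an $N$-node square grid, the best upper bound we know of in terms of $d_G$ and $N$ is the classical $\min\{d_G,\mathcal O(\log N)\}$; see [10], [13]. When the average distance is of order $\log N$, we improve this, on average over pairs, to $\mathcal O(\sqrt{\log N}\log\log N)$.

Distance and resistance have both been studied for lattices with random long edges. In planar long-range percolation with decay exponent between 2 and 4, distances are polylogarithmic [9] and the random walk is transient [8]. Recurrence criteria for dependent models appear in [6], [7]. Our upper bounds assume nothing about the placement of the long edges.

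Several tools are borrowed. The matrices $A_Q$ below are the dual subadditive quantities of quantitative homogenization [2]. Lemma 4 uses the maximal-function inequality behind Lipschitz truncation [12]. The square-root weights of Lemma 1 are familiar from branched transport [16]. The ranked lines of Section IV are those of Aldous's binary hierarchy model [1], and averaging over translations is a standard way to prove recurrence [6], [8].

Section II reduces the problem to scalar networks. Section III proves the resistance inequality, and Section IV constructs graphs that nearly attain it. Section V states and proves the main theorems. Section VI lists what remains open.

## II. UMV ESTIMATION AND EFFECTIVE RESISTANCE

For $\phi:\mathbf V\to\mathbb R$, let $\nabla_e\phi$ be its difference across the edge $e$, and let $\mathcal E(\phi)=\sum_e(\nabla_e\phi)^2$. With unit resistors on the edges, the effective resistance is

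$$R(u,v)=\sup_{0<\mathcal E(\phi)<\infty}\frac{(\phi(u)-\phi(v))^2}{\mathcal E(\phi)}. \tag{2}$$

It is a metric, it is at most $d_G$, and it cannot increase when edges are added [11], [13].

By [3, Theorems 2 and 3], $\Sigma_{u,o}$ equals the effective matrix resistance of the network whose edge resistances are the noise covariances, and it is monotone in those covariances. Hence

$$\sigma_{min}^2R(u,o)I_k\le\Sigma_{u,o}\le\sigma_{max}^2R(u,o)I_k. \tag{3}$$

In an infinite graph $\Sigma_{u,o}$ is the limit along finite subgraphs that exhaust $G$ [4], and (3) persists.

The elementary entries of Table I now follow. In a graph civilized in $\mathbb R^d$, only $\mathcal O(j^d)$ edges come within $j$ hops of $o$. Put $\psi(v)=\min\{d_G(v,o),d_G(u,o)\}$. The three lower bounds come from inserting $\psi$, $\log(1+\psi)$ and the indicator of $u$ into (2). The linear upper bounds restate $R\le d_G$, and the upper bound for $d=3$ is [3, Theorem 6].

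Below, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

## III. EFFECTIVE RESISTANCE OF A GRID WITH SHORTCUTS

In this section $G$ is any connected graph that contains the $L\times L$ grid as a subgraph, and $L$ exceeds an absolute constant. Let $\Lambda$ be the node set of the grid, $n=L^2$, and $\kappa=\log_2L$. Write $\phi_S$ for the mean of $\phi$ over $S$, and define

$$R_\Lambda(v)=\sup_\phi\frac{(\phi(v)-\phi_\Lambda)^2}{\mathcal E(\phi)}.$$

All resistances in the grid are at most $C\kappa$ [10]. So for $u,v\in\Lambda$,

$$R(u,v)\le2R_\Lambda(u)+2R_\Lambda(v),\qquad R_\Lambda(v)\le C\kappa. \tag{4}$$

**Theorem 1.** *Let $o$ be a node of $G$, and let $W\subseteq\Lambda$ be a set of nodes within $\kappa^3$ hops of $o$. Put $D=n^{-1}\sum_{v\in W}d_G(v,o)$. Then*

$$\frac1n\sum_{v\in W}R_\Lambda(v)\le C\big(\sqrt D+\sqrt\kappa\log\kappa\big).$$

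The idea is as follows. At each length scale the network resembles a medium with a $2\times2$ resistivity matrix $A\le I$. One octave of scales adds about $\sqrt{\det A}$ to the resistance. If the paths to $o$ spend $t$ hops on that octave, their edges lower $\operatorname{tr}A$ by at least about $(\det A)/t$. The trace can fall by at most 2 in total, so Cauchy–Schwarz suggests $\sum\sqrt{\det A}\le C(\sum t)^{1/2}$. The proof must allow $A$ to vary from place to place, and the paths to ignore the geometry of the grid.

### A. From Paths to Groups

**Lemma 1.** *For each integer $0\le i\le\kappa$ there is a partition $\mathcal P_i$ of $W$ into groups of $4^i$ nodes, with at most one smaller group, and there are weights $t_i:W\to[1,3\kappa^4]$, with the following properties. The totals $\tau_i=\sum_vt_i(v)$ satisfy $\sum_i\tau_i\le Cn(D+\kappa)$, and for every $\phi$,*

$$\sum_i\sum_{g\in\mathcal P_i}\sum_{v\in g}\frac{(\phi(v)-\phi_g)^2}{4^i\,t_i(v)}\le C\,\mathcal E(\phi). \tag{5}$$

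*Proof:* Join $W$ to $o$ by a tree of shortest paths. Let $\mu_e\ge1$ be the number of nodes of $W$ below the tree edge $e$, so that $\sum_e\mu_e=nD$. List $W$ in depth-first order and cut the list into consecutive groups of $4^i$ nodes. The nodes below $e$ are consecutive, so $e$ splits at most two groups.

Let $p_{ie}(v)$ be the fraction of the group $g\ni v$ that $e$ separates from $v$. A group split into parts of sizes $a$ and $b$ contributes $2ab/(a+b)$ to $\sum_vp_{ie}(v)$. Thus

$$\sum_vp_{ie}(v)\le2\min\{\mu_e,4^i\},\qquad\sum_ep_{ie}(v)\le2\kappa^3,\qquad|\phi(v)-\phi_g|\le\sum_ep_{ie}(v)|\nabla_e\phi|.$$

Put $y_{ie}=2^{-i}\sqrt{\mu_e}$, $\omega_{ie}=\min\{y_{ie},\kappa\}$ and $t_i(v)=1+\sum_ep_{ie}(v)\omega_{ie}$. For each $e$ we have $\sum_i\min\{y_{ie},1/y_{ie}\}\le C$. Therefore

$$\sum_i\tau_i\le n(\kappa+1)+2\sum_e\mu_e\sum_i\min\{y_{ie},1/y_{ie}\}\le Cn(\kappa+D).$$

By Cauchy–Schwarz, $(\phi(v)-\phi_g)^2\le t_i(v)\sum_ep_{ie}(v)(\nabla_e\phi)^2/\omega_{ie}$. After summation as in (5), the coefficient of $(\nabla_e\phi)^2$ is at most $2\sum_i\min\{y_{ie}^2,1\}(1/y_{ie}+1/\kappa)\le C$. ∎

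We now pass to the continuum. Identify the nodes of $\Lambda$ with the unit cells of $\Omega=[0,L]^2$, and sets of nodes with unions of cells. Let $\Omega'=[-L,2L]^2$. On $H^1(\Omega')$ define the quadratic forms

$$\mathcal V_i(\phi;S)=\min_{z\in\mathbb R}\int_S\frac{|\phi-z|^2}{4^it_i},\qquad\mathcal F(\phi)=\int_{\Omega'}|\nabla\phi|^2+\sum_i\sum_{g\in\mathcal P_i}\mathcal V_i(\phi;g).$$

Note that $\mathcal V_i$ is superadditive in the set $S\subseteq W$.

Let $\phi_0,\phi_1,\dots$ be an $L^2(\Omega')$-orthonormal eigenbasis of $\mathcal F$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Comparison with the Neumann Laplacian gives

$$\lambda_1>L^{-2},\qquad\#\{a\ge1:\lambda_a\le\lambda\}\le Cn\lambda. \tag{6}$$

Given $\phi$ on $G$, view it as a step function on $\Omega$ and extend it by reflections. Let $\tilde\phi$ be the bilinear interpolation of its values at the cell centers. Then $\int_{\Omega'}(|\nabla\tilde\phi|^2+|\tilde\phi-\phi|^2)\le C\mathcal E(\phi)$. Together with (5) and $t_i\ge1$, this gives $\mathcal F(\tilde\phi)\le C\mathcal E(\phi)$. Expanding $\tilde\phi$ in the eigenbasis yields

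$$R_\Lambda(v)\le C+C\sum_{a\ge1}\lambda_a^{-1}\Big(\int_v\phi_a\Big)^2.$$

By Bessel's inequality, the terms with $\lambda_a>1$ sum to at most 1. Writing $\|\cdot\|_W$ for the norm of $L^2(W)$, we obtain

$$\sum_{v\in W}R_\Lambda(v)\le Cn+C\sum_{0<\lambda_a\le1}\lambda_a^{-1}\|\phi_a\|_W^2. \tag{7}$$

### B. Scales and Resistivity Matrices

Set

$$\beta=\lceil3\log_2\kappa\rceil,\qquad K=2^\beta\ge\kappa^3,\qquad J=\lfloor\kappa/\beta\rfloor,\qquad\ell_j=LK^{j-J}.$$

Thus $1\le\ell_0<K$ and $\ell_J=L$. The *$j$-squares* are the squares of side $\ell_j$ that tile $\Omega'$. For $0\le m\le J-7$, define a band of eigenvalues, its contribution to (7), and a set of $\beta$ group indices:

$$I_m=\{a:\ell_{m+4}\le\lambda_a^{-1/2}<\ell_{m+5}\},\qquad Y_m=\sum_{a\in I_m}\lambda_a^{-1}\|\phi_a\|_W^2,\qquad T_m=\{i:\ell_{m+2}\le2^i<\ell_{m+3}\}.$$

By (6), each dyadic range of eigenvalues contributes at most $Cn$ to (7). The bands omit at most $C\beta$ such ranges, so

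$$\sum_{v\in W}R_\Lambda(v)\le Cn\beta+C\sum_mY_m. \tag{8}$$

For a $j$-square $Q$, define the local energy

$$\mathcal F_Q(\phi)=\int_Q|\nabla\phi|^2+\sum_{m\le j-6}\sum_{i\in T_m}\mathcal M_i(\phi;Q),\qquad\mathcal M_i(\phi;Q)=\sum_{U\subseteq Q}\sum_{g\in\mathcal P_i}\mathcal V_i(\phi;g\cap U),$$

where, for $i\in T_m$, $U$ runs over $(m+6)$-squares. The sum of $\mathcal F_Q$ over all $j$-squares is at most $\mathcal F$. For vector-valued functions, all forms are summed over components.

By the Lax–Milgram theorem there is $\Psi_Q=(\Psi_Q^1,\Psi_Q^2)$ such that $\mathcal F_Q(\Psi_Q^p,\phi)=\int_Q\partial_p\phi$ for $p=1,2$ and all $\phi\in H^1(Q)$. Let $A_Q$ be the mean of the Jacobian matrix $\mathrm D\Psi_Q$ over $Q$. It is symmetric, and $\mathcal F_Q(y\cdot\Psi_Q)=|Q|\,y^TA_Qy$ for $y\in\mathbb R^2$. Cauchy–Schwarz gives

$$\Big(y\cdot\int_Q\nabla\phi\Big)^2\le|Q|\,(y^TA_Qy)\,\mathcal F_Q(\phi). \tag{9}$$

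Since $\mathcal F_Q$ dominates the Dirichlet integral, $0\le A_Q\le I$ and $\int_Q|\mathrm D\Psi_Q|^2\le2|Q|$. Here $|\cdot|$ is the Frobenius norm, and $\|\cdot\|$ will denote the operator norm.

We regularize these matrices by setting

$$\alpha=\frac{(\log\kappa)^2}\kappa,\qquad B_Q=A_Q+\alpha I,\qquad b_Q=\lambda_{min}(B_Q),\qquad w_Q=\sqrt{\det B_Q}.$$

Then $\kappa^{-1}I\le B_Q\le2I$.

Once $m$ is fixed, **$q$ denotes an $m$-square, $U$ an $(m+6)$-square of $\Omega$, and $Q$ an $(m+7)$-square of $\Omega$.** For $x\in q\subset Q$ and $i\in T_m$, put

$$\xi_q=\frac{\mathcal F_q(\Psi_Q-\Psi_q)}{|q|},\qquad\delta(x)=\frac{|B_q^{1/2}-B_Q^{1/2}|^2+\xi_q}{b_Q},$$

$$\Gamma_m=\sum_Qw_Q\int_Q\delta,\qquad M_i=\sum_Q\mathcal M_i(\Psi_Q;Q).$$

The function $\delta$ measures how far $Q$ is from a homogeneous medium. The number $M_i$ is the energy that the maps $\Psi_Q$ spend on groups of size $4^i$.

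**Lemma 2.** *We have $\sum_m\sum_{i\in T_m}M_i\le14n$ and $\sum_m\Gamma_m\le Cn\sqrt\kappa$.*

*Proof:* Let $\psi=y\cdot\Psi_Q$. Expanding the squares and using the equations for $\Psi_q$ and $\Psi_Q$ gives

$$\sum_{q\subset Q}\mathcal F_q(\psi-y\cdot\Psi_q)+\Big[\mathcal F_Q(\psi)-\sum_{q\subset Q}\mathcal F_q(\psi)\Big]=\sum_{q\subset Q}|q|\,y^T(A_q-A_Q)y.$$

The bracket is at least $\sum_{i\in T_m}\mathcal M_i(\psi;Q)$. Hence $\sum_{q\subset Q}|q|(A_q-A_Q)\ge0$, and

$$\sum_{q\subset\Omega}|q|\xi_q+\sum_{i\in T_m}M_i\le\sum_Q\sum_{q\subset Q}|q|\operatorname{tr}(A_q-A_Q). \tag{10}$$

When summed over $m$, the right side telescopes with step 7 to at most $14n$. This proves the first claim.

Let $H(X)=\operatorname{tr}(X\log X-X)$, so that $|H|\le2$ on the matrices considered here. For positive definite $X,X'$,

$$|X^{1/2}-X'^{1/2}|^2\le H(X)-H(X')-\operatorname{tr}\big((X-X')\log X'\big).$$

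This instance of Klein's inequality follows by expanding both sides in eigenbases of $X$ and $X'$, and using $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$. Since $-\log B_Q\le(\log\kappa)I$ and $\sum_{q\subset Q}|q|(B_q-B_Q)\ge0$, we get

$$\sum_{q\subset Q}|q|\,|B_q^{1/2}-B_Q^{1/2}|^2\le\sum_{q\subset Q}|q|\big[H(B_q)-H(B_Q)+\log\kappa\cdot\operatorname{tr}(A_q-A_Q)\big].$$

These terms also telescope. With (10), it follows that $\sum_m\sum_Qb_Q\int_Q\delta\le Cn\log\kappa$. Finally, $w_Q\le\sqrt{2b_Q}\le b_Q\sqrt{2/\alpha}$, which gives the second claim. ∎

### C. The Contribution of One Band

Call $U\subset Q$ *inner* if its distance from $\partial Q$ is at least $\kappa\ell_{m+6}$. The other squares $U$ have total area at most $Cn\kappa/K\le Cn\kappa^{-2}$. For $i\in T_m$, define

$$Z_i=2^{-i}\sum_Qw_Q\sum_{U\subset Q\text{ inner}}\ \sum_{g\in\mathcal P_i}|g\cap U|^{3/2}.$$

This quantity is small if the resistivity is small, or if the groups are scattered over many squares.

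**Lemma 3.** *For every $i\in T_m$, $\;Y_m\le C\beta\,(Z_i+\Gamma_m+n\kappa^{-2})$.*

*Proof: Step 1 (smoothing).* Fix a smooth probability density $\eta$ supported in the unit disc. For $x\in U\subset Q$, let $B=B_Q$ if $U$ is inner and $B=I$ otherwise. Put $w=\sqrt{\det B}$, $s_0=\ell_{m+1}$, $s_1=\ell_{m+5}$, and

$$\eta_s(z)=ws^{-2}\eta(B^{1/2}z/s),\qquad S\phi(x)=\int\phi(x+z)\eta_{s_0}(z)\,dz.$$

The density $\eta_s$ is at most $Cws^{-2}$ and is supported in $|z|\le\sqrt\kappa\,s$. By Jensen's inequality,

$$\|\phi-S\phi\|_W^2\le Cs_0^{-2}\int_{|z|\le\sqrt\kappa s_0}\int_\Omega|\phi(x+z)-\phi(x)|^2\,dx\,dz\le C\kappa^2s_0^2\,\mathcal F(\phi).$$

Let $P$ be the projection in $L^2(W)$ that averages over each group of $\mathcal P_i$. Since $t_i\le3\kappa^4$, we have $\|\phi-P\phi\|_W^2\le3\kappa^4\ell_{m+3}^2\mathcal F(\phi)$. Also $|I_m|\le Cn\ell_{m+4}^{-2}$ by (6), and $\kappa^4/K^2\le\kappa^{-2}$. Therefore

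$$Y_m\le3\sum_{a\in I_m}\lambda_a^{-1}\|PS\phi_a\|_W^2+Cn\kappa^{-2}. \tag{11}$$

*Step 2 (a radial flow).* Differentiating in $s$ shows that

$$S\phi(x)=\int\phi(x+z)\eta_{s_1}(z)\,dz-\int\nabla\phi(x+z)\cdot X(z)\,dz,\qquad X(z)=z\int_{s_0}^{s_1}\eta_s(z)\frac{ds}s. \tag{12}$$

All points $x+z$ involved lie in $3U$, the union of $U$ and its eight neighbors.

We can write $X(z)=wB^{-1/2}X_0(B^{1/2}z)$, where $X_0$ is the field for $B=I$. This field vanishes for $|y|>s_1$, and satisfies $|X_0(y)|\le C(s_0+|y|)^{-1}$ and $|\mathrm DX_0(y)|\le C(s_0+|y|)^{-2}$. Hence

$$\int|B^{1/2}X|^2\le Cw\beta,\qquad\int|\mathrm DX|^2\le Cw\kappa s_0^{-2}. \tag{13}$$

Let $\bar X$ be obtained by averaging $X$ over each translated square $q-x$. Poincaré's inequality gives $\int|X-\bar X|^2\le Cw\kappa/K^2\le Cw$. Put

$$\nu_U=\sum_{q\subset3U}\mathcal F_q(\phi)+s_1^{-2}\int_{3U}\phi^2.$$

The first integral in (12) and the integral against $X-\bar X$ both have square at most $Cw\nu_U$. For the remaining part, (9), Cauchy–Schwarz and Jensen give

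$$\Big(\int\nabla\phi(x+z)\cdot\bar X(z)\,dz\Big)^2\le\nu_U\sum_q\int_{q-x}X^TA_qX.$$

If $U$ is not inner, we use $A_q\le I$. If it is inner, then $3U\subset Q$, and the definition of $\delta$ gives $X^TA_qX\le|B_q^{1/2}X|^2\le2(1+\delta)|B^{1/2}X|^2$. Altogether, $|S\phi(x)|^2\le C\chi(x)\nu_U$, where

$$\chi(x)=\begin{cases}\beta w_Q+\displaystyle\int|B_Q^{1/2}X(z)|^2\,\delta(x+z)\,dz,&U\text{ inner},\\[2mm]\beta,&\text{otherwise}.\end{cases}$$

*Step 3 (averaging over a group).* Let $\phi$ lie in the span of $\{\phi_a:a\in I_m\}$. Then $s_1^{-2}\int_{\Omega'}\phi^2\le\mathcal F(\phi)$, so $\sum_U\nu_U\le18\mathcal F(\phi)$. Two applications of Cauchy–Schwarz give

$$\Big(\int_gS\phi\Big)^2\le C\,\mathcal F(\phi)\sum_U|g\cap U|\int_{g\cap U}\chi.$$

On this span, normed by $\mathcal F^{1/2}$, the functional $\phi\mapsto\int_gS\phi$ has squared norm $\sum_{a\in I_m}\lambda_a^{-1}(\int_gS\phi_a)^2$. Consequently

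$$\sum_{a\in I_m}\lambda_a^{-1}\|PS\phi_a\|_W^2\le C\sum_{g,U}\frac{|g\cap U|}{|g|}\int_{g\cap U}\chi.$$

We bound the right side in four parts.

- Squares that are not inner contribute at most $C\beta n\kappa^{-2}$.
- The term containing $\delta$ contributes at most $C\beta\Gamma_m$, by Fubini's theorem and (13).
- The term $\beta w_Q$ on the one smaller group contributes at most $C\beta4^i\le C\beta n/K^8$.
- The same term on the full groups contributes at most $C\beta Z_i$, because $|g\cap U|^2/4^i\le2^{-i}|g\cap U|^{3/2}$.

Substitution in (11) completes the proof. ∎

### D. The Energy Spent on the Groups

The next lemma shows that $\Psi_Q$ cannot collapse a group, since a nearly affine map of the plane nearly preserves ratios of areas.

**Lemma 4.** *For every $i\in T_m$, $\;Z_i\le C\big(\sqrt{M_i\tau_i}+\Gamma_m+n\sqrt\alpha\big)$.*

*Proof:* Squares with $b_Q\le2\alpha$ have $w_Q\le2\sqrt\alpha$, and together contribute at most $2n\sqrt\alpha$ to $Z_i$. Fix any other $Q$ and drop it from the subscripts. Then $A\ge B/2$. For a matrix $M$, write $\|M\|_B=\|B^{-1/2}MB^{-1/2}\|$.

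*Step 1 ($\Psi$ is nearly affine).* Let $\bar D$ be the function equal on each $q$ to the mean of $\mathrm D\Psi$ over $q$. The matrix $E=(B_q^{1/2}-B^{1/2})B^{-1/2}$ has norm at most $\sqrt\delta$, so

$$\|A_q-A\|_B=\|(I+E)^T(I+E)-I\|\le2\sqrt\delta+\delta.$$

Applying (9) on $q$ to the components of $\Psi-\Psi_q$ gives $|(\bar D-A_q)y|^2\le\xi_q|B_q^{1/2}y|^2$. Hence $\|\bar D-A_q\|_B\le\sqrt\delta(1+\sqrt\delta)$. For a small absolute constant $c_0$, chosen below, we conclude that

$$\|\bar D-A\|_B\le3\sqrt\delta+2\delta\le c_0+C\delta.$$

Let $\eta^0(z)=\ell_{m+1}^{-2}\eta(z/\ell_{m+1})$. Define $\Theta=\eta^0*\Psi$ on the set $Q'$ of points of $Q$ farther than $\ell_{m+1}$ from $\partial Q$. A translation by at most $\sqrt2\,\ell_m$ changes $\eta^0$ by at most $C/K$ in $L^1$. Since $\int_Q|\mathrm D\Psi|\le\sqrt2|Q|$, we obtain

$$\int_{Q'}|\mathrm D\Theta-\eta^0*\bar D|\le\frac{C|Q|}K,\qquad\int_{Q'}|\Theta-\Psi|\le C\ell_{m+1}|Q|\le\frac{C2^i|Q|}K. \tag{14}$$

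As $\|\cdot\|_B\le\kappa\|\cdot\|$, there is a function $h\ge0$, vanishing outside $Q'$, such that

$$\|\mathrm D\Theta-A\|_B\le c_0+h\ \text{ on }Q',\qquad\int h\le C\int_Q\delta+C|Q|\kappa^{-2}. \tag{15}$$

*Step 2 (separation off an exceptional set).* Use the coordinates $\tilde x=B^{1/2}x$, and let $u(\tilde x)=B^{-1/2}(\Theta(x)-Ax)$. Then $\|\mathrm Du\|\le c_0+h$.

Let $\mathcal N$ be the set of $x$ for which $h$ has mean greater than $c_0$ on some disc centered at $\tilde x$ in these coordinates. The Hardy–Littlewood weak-type inequality is unaffected by a linear change of variables, so $|\mathcal N|\le C\int h$.

We use the standard pointwise inequality for smooth maps [12],

$$|u(\tilde x)-u(\tilde y)|\le C_1|\tilde x-\tilde y|\,\big(\mathsf M(\tilde x)+\mathsf M(\tilde y)\big).$$

Here $C_1$ is absolute, and $\mathsf M$ is the supremum of the means of $\|\mathrm Du\|$ over centered discs of radius at most $2|\tilde x-\tilde y|$.

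Let $x,y\notin\mathcal N$ lie in the same inner square $U$. In the original coordinates the discs extend at most $4\sqrt\kappa\,\ell_{m+6}$ from their centers, so they lie in $Q'$. Choosing $c_0=1/(16C_1)$ gives $|u(\tilde x)-u(\tilde y)|\le\frac14|\tilde x-\tilde y|$. Since $B^{-1/2}AB^{-1/2}\ge I/2$,

$$|B^{-1/2}(\Theta(x)-\Theta(y))|\ge\tfrac14|B^{1/2}(x-y)|.$$

Thus $\Theta$ is injective on $U\setminus\mathcal N$, and its inverse multiplies areas by at most $16/w^2$.

*Step 3 (spread of a group).* For any $z\in\mathbb R^2$ and $s>0$, the part of $U\setminus\mathcal N$ where $|\Theta-z|\le s$ has area at most $16\pi s^2/w^2$. So on at least half of any measurable $V\subseteq U\setminus\mathcal N$ we have $|\Theta-z|\ge w\sqrt{|V|/(32\pi)}$. This gives

$$w|V|^{3/2}\le C\int_V|\Theta-z|.$$

Take $V=(g\cap U)\setminus\mathcal N$, and let $z=z_{g,U}$ attain the minimum in $\mathcal V_i(\Psi;g\cap U)$. Since $|g|\le4^i$,

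$$|g\cap U|^{3/2}\le|V|^{3/2}+\tfrac32\,2^i\,|g\cap U\cap\mathcal N|.$$

Sum over $g$, $U$ and $Q$, and use (14) and (15). The result is

$$Z_i\le C\sum_Q\sum_{U\subset Q}\sum_g\int_{g\cap U}2^{-i}|\Psi_Q-z_{g,U}|+C\Gamma_m+Cn\sqrt\alpha.$$

By Cauchy–Schwarz with the weight $t_i$, the triple sum is at most $\sqrt{M_i\tau_i}$. ∎

*Proof of Theorem 1:* Combine Lemmas 3 and 4, and average over the $\beta$ indices $i\in T_m$:

$$Y_m\le C\sum_{i\in T_m}\sqrt{M_i\tau_i}+C\beta\Gamma_m+C\beta n\sqrt\alpha.$$

The sets $T_m$ are disjoint, and there are at most $\kappa/\beta$ of them. By Lemmas 1 and 2,

$$\sum_mY_m\le C\Big(\sum_iM_i\Big)^{1/2}\Big(\sum_i\tau_i\Big)^{1/2}+C\beta n\sqrt\kappa+Cn\kappa\sqrt\alpha\le Cn\big(\sqrt D+\sqrt\kappa\log\kappa\big).$$

Now apply (8). ∎

## IV. DENSE GRAPHS WITH HIGHWAYS

Let $G_0$ have node set $\mathbb Z^2$, with an edge between any two nodes at distance less than 3. Its degree is 24. Every graph on $\mathbb Z^2$ that contains $G_0$ is dense, because the natural drawing has $\gamma=\sqrt2$ and $\rho\ge3$.

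A row or column of $\mathbb Z^2$ has *rank* $j$ if its index is an odd multiple of $2^j$. A *hub of rank $j$* is a node whose row and column both have rank $j$.

Fix a nondecreasing sequence $t_0,t_1,\ldots\in[2,\infty]$ with $\sum_j1/t_j\le1/2$. Let $h_j$ be the largest power of two not exceeding $\max\{1,2^j/t_j\}$. The *highway graph* is obtained from $G_0$ by joining consecutive multiples of $h_j$ along every line of rank $j$. Its degree is at most 28. Along such a line, the distance between consecutive multiples of $2^j$ is covered in at most $2t_j$ hops.

**Lemma 5.** *Let $\Lambda$ be an $L\times L$ box, $\Lambda'$ the concentric $3L\times3L$ box, and $s$ an integer with $2\le2^s\le L$. The highway graph has the following properties.*

1) *Every node is within $C(t_0+\dots+t_s)$ hops of a hub of rank $s$ that differs from it by at most $2^s$ in each coordinate.*
2) *For $0<\theta<1$, all but a fraction $\theta+C/L$ of the pairs $(u,v)\in\Lambda^2$ satisfy $R(u,v)\ge c\theta s$. This remains true after adding any tree on the rank-$s$ hubs of $\Lambda'$.*

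*Proof:* One hop suffices to reach a hub of rank 0. From a hub of rank $j$, move by $2^j$ along its row to a column of rank $j+1$. Then move by $2^j$ along that column to a hub of rank $j+1$. The second move can use the highway because $h_{j+1}$ divides $2^j$. The two moves take at most $2t_j+t_{j+1}$ hops, which proves the first statement.

For the second, put $\ell=2^s$ and

$$F(z)=\max\Big\{0,\log\frac\ell{1+|z|}\Big\}.$$

The energy of $F$ on the square lattice is at most $Cs$, and $\sum_zF(z)^2\le C\ell^2$. Applying the first bound along a lattice path from $x$ to $y$, or the second bound directly, gives

$$\sum_{u\in\mathbb Z^2}\big(F(x-u)-F(y-u)\big)^2\le Cs\min\{|x-y|,\ell\}^2.$$

For $u\in\Lambda$, the function $F(\cdot-u)$ vanishes outside $\Lambda'$. We therefore sum $\min\{|x-y|,\ell\}^2$ over the edges with an end in $\Lambda'$.

- The edges of $G_0$ contribute at most $CL^2$.
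- A rank $j$ with $2^j\le L$ and $h_j>1$ contributes at most $C(L/2^j)(L/h_j)h_j^2\le CL^2/t_j$.
- At most six lines with $2^j>L$ meet $\Lambda'$. Each contributes at most $C(1+L/h_j)\min\{h_j,L\}^2\le CL^2$.
- The tree has at most $CL^2/\ell^2$ edges, and contributes at most $CL^2$.

Hence the mean of $\mathcal E(F(\cdot-u))$ over $u\in\Lambda$ is at most $Cs$. This energy exceeds $Cs/\theta$ for at most a fraction $\theta$ of the nodes $u$. Moreover, all but a fraction $C/L$ of the pairs have $|u-v|\ge\sqrt L$, and then $F(0)-F(v-u)\ge\frac12\log\ell$. The claim follows from (2). ∎

## V. VARIANCE VS. GRAPHICAL DISTANCE FOR DENSE GRAPHS IN $\mathbb R^2$

A *window* is the set of nodes drawn in a half-open, axis-parallel square. We write $\langle\cdot\rangle$ for the average over all ordered pairs $(u,o)$ in a window. The noise is as in (1).

**Theorem 2.** *Let $G$ be dense in $\mathbb R^2$, with $\rho>2\gamma$ and degrees at most $\Delta$. There is a constant $C$, depending only on $\Delta$, such that the following hold in every sufficiently large window, where $N$ is its number of nodes.*

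1) *The average error covariance satisfies*
$$\langle\Sigma_{u,o}\rangle\le C\min\Big\{\log N,\ \langle d_G\rangle^{1/2}+\sqrt{\log N}\,\log\log N\Big\}\,\sigma_{max}^2I_k.$$
2) *For $0<\theta<1$, all but a fraction $\theta+C/\sqrt N$ of the pairs satisfy*
$$\Sigma_{u,o}\le\frac C\theta\sqrt{d_G(u,o)}\,\log d_G(u,o)\;\sigma_{max}^2I_k.$$

*Proof:* By (3) it suffices to bound $R$. We embed a grid, as in [3, Lemma 2]. Divide the square into $L\times L$ cells whose side lies strictly between $\gamma$ and $\rho/2$. Choose one node in the inscribed open disc of each cell. Chosen nodes of cells that share a side are adjacent, so they form a grid $\Lambda$.

Nodes in the same cell are also adjacent. Hence each cell holds at most $\Delta+1$ nodes, and $n\le N\le(\Delta+1)n$. Replacing two nodes by the chosen nodes of their cells changes $R$ and $d_G$ by at most 2. It is therefore enough to prove both statements for pairs in $\Lambda$.

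Let $D$ be the mean of $d_G$ over $\Lambda^2$. The bound $R\le C\kappa$ gives the first term of the minimum, and also settles the case $D>\kappa^2$. If $D\le\kappa^2$, choose $o\in\Lambda$ whose mean distance to $\Lambda$ is at most $D$. Let $W$ consist of the grid nodes within $\kappa^3$ hops of $o$. At most $n/\kappa$ nodes lie outside $W$, and by (4) they contribute at most $Cn$ to $\sum_vR_\Lambda(v)$. Theorem 1 and (4) now give the first statement.

For the second, let $r\le2\kappa^2$. For each $o\in\Lambda$, apply Theorem 1 to the grid nodes within $r$ hops of $o$. By (4) and symmetry,

$$\sum_{d_G(u,o)\le r}R(u,o)\le4\sum_o\ \sum_{u:\,d_G(u,o)\le r}R_\Lambda(u)\le Cn^2\big(\sqrt r+\sqrt\kappa\log\kappa\big). \tag{16}$$

Put $r_0=\kappa/(2\log_2\Delta)$. A ball of radius $r_0$ has at most $L$ nodes, so at most a fraction $1/L$ of the pairs have $d_G\le r_0$. Pairs with $d_G>\kappa^2$ have $R/\sqrt{d_G}\le C$. For the remaining pairs, divide (16) by $\sqrt{r/2}$ and sum over the powers of two $r\in[r_0,2\kappa^2]$. This gives

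$$\frac1{n^2}\sum_{d_G(u,o)>r_0}\frac{R(u,o)}{\sqrt{d_G(u,o)}}\le C\log\kappa.$$

Markov's inequality finishes the proof, since $\log\kappa\le C\log d_G$ when $d_G>r_0$. ∎

The next theorem shows that the exceptional pairs cannot be dispensed with, and that the exponent $1/2$ cannot be lowered.

**Theorem 3.** *Each of the following is achieved by a graph on $\mathbb Z^2$ that has degree at most 31 and is dense with $\rho>2\gamma$.*

1) *For some reference $o$ and every node $u$,*
$$\Sigma_{u,o}\ge c\,d_G(u,o)\,\sigma_{min}^2I_k.$$
2) *In every large $L\times L$ box, and for every $0<\theta<1$, all but a fraction $\theta+C/L$ of the pairs satisfy*
$$\Sigma_{u,o}\ge c\,\theta\,\frac{\sqrt{d_G(u,o)}}{\log(2+d_G(u,o))}\,\sigma_{min}^2I_k.$$
3) *For a given large $L\times L$ box and a given $D\ge C\log L$, any two nodes of the box are within $D$ hops, and*
$$\langle\Sigma_{u,o}\rangle\ge c\min\{\sqrt D,\log L\}\,\sigma_{min}^2I_k.$$

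*Proof:* Again it suffices to bound $R$.

For the first statement, let $o$ be the origin and add two families of edges to $G_0$.

- On each ring $\{\|v\|_\infty=r\}$, $r\ge1$, add a balanced binary spanning tree.
- For each $r=2^ip$ with $p\ge1$ odd, join $(r,0)$ to $(r',0)$, where $r'$ is whichever of $r\pm2^i$ is an odd multiple of $2^{i+1}$.

Each family raises the degrees by at most 3. From any $1\le r<2^{j+1}$, the second family leads to $2^j$ in at most $j$ hops, and from there to 1 in $j$ more. Hence $d_G(u,o)\le C\log(1+\|u\|_\infty)$.

For $u\ne o$, take $\phi(v)=\log(1+\min\{\|v\|_\infty,\|u\|_\infty\})$. The ring edges carry no energy, and the edges of $G_0$ carry at most $C\log(1+\|u\|_\infty)$. The edge added for $r=2^ip$ carries at most $C/p^2$, and carries none unless $2^i\le\|u\|_\infty$. So $\mathcal E(\phi)\le C\log(1+\|u\|_\infty)$. By (2), $R(u,o)\ge c\log(1+\|u\|_\infty)\ge c\,d_G(u,o)$.

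For the second statement, take the highway graph with $t_j=C_2(j+2)\log^2(j+2)$, where $C_2$ is large enough that $\sum1/t_j\le1/2$. Let $s=\lfloor\log_2L\rfloor$. By Lemma 5, any two nodes of the box reach hubs of rank $s$ that differ by at most $4\cdot2^s$ in each coordinate. These hubs are within $16t_s$ hops of each other. Thus $d_G\le Cs^2\log^2s$ throughout the box, which implies $\sqrt{d_G}/\log(2+d_G)\le Cs$. The second part of Lemma 5 gives the claim.

For the third statement, let $s=\lfloor c_1\min\{\sqrt D,\log_2L\}\rfloor$ with $c_1$ a small constant. Take $t_j=2(s+1)$ for $j\le s$ and $t_j=\infty$ for $j>s$. Add a balanced binary tree on the rank-$s$ hubs of $\Lambda'$. Distances in the box are then $\mathcal O(s^2+\log L)$. This is at most $D$ when $c_1$ is small and the constant in $D\ge C\log L$ is large. Lemma 5 with $\theta=1/4$ gives $\langle R\rangle\ge cs$. ∎

**Corollary 1.** *Fix $\Delta\ge31$, $\sigma_{min}$ and $\sigma_{max}$. Let $N$ be a large perfect square and $D\ge\log N(\log\log N)^2$. Among dense graphs of degree at most $\Delta$, and large windows of $N$ nodes with $\langle d_G\rangle\le D$, the largest possible value of $\|\langle\Sigma_{u,o}\rangle\|$ is $\Theta(\min\{\sqrt D,\log N\})$.*

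*Proof:* Combine the first statement of Theorem 2 with the third statement of Theorem 3. ∎

## VI. CONCLUSIONS & FUTURE WORK

For bounded-degree graphs dense in the plane, the logarithmic bound of [3] cannot be restated in terms of graphical distance. The worst-case exponent of $d_G$ is 1 for a prescribed reference and $1/2$ for a typical pair. For the average variance, the extremal order is determined up to constants once the allowed hop count is at least $\log N(\log\log N)^2$.

Two gaps remain. For typical pairs in a single infinite graph, our upper and lower bounds differ by a factor $\log^2d_G$. We also do not know whether the term $\sqrt\kappa\log\kappa$ in Theorem 1 is needed. If it can be replaced by a constant, then the average resistance in any graph containing a square grid is at most a constant times the square root of the average distance, both taken over the grid, whatever the degrees.
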